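# The Number of Paraboloids in Parabolic Relaxations for MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic relaxation replaces a constraint function by the maximum of separable quadratic underestimators. Göß, Burlacu, and Martin bound the number of paraboloids needed for a Lipschitz function and accuracy $\varepsilon$ by the size of a grid. In one variable, we determine the worst case exactly. For $L$-Lipschitz functions on $[a,b]$ and $\lambda=L(b-a)/\varepsilon>1/2$, it equals $\lceil(2\lambda-1)^2/(8\lambda)\rceil$, about a quarter of the earlier bound. The proof rests on a min-max formula that holds for each individual function. In $n$ variables, we replace the grid by a sphere packing, which lowers the bound by a factor of more than $10^n$ for large $n$ and small $\varepsilon$. This bound is optimal up to a factor $O(n^2\log n)$ for functions that are Lipschitz in the Euclidean norm. For the 1-norm, the remaining gap is less than $1.33^n$ in the same regime.

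**Keywords.** mixed-integer nonlinear programming, quadratic approximation, one-sided approximation, sphere packing

## 1. Introduction

Our starting point is the mixed-integer nonlinear program (MINLP)
$$
\min\ c(\mathbf x)\quad\text{s.t.}\quad f_j(\mathbf x)\le y_j\ \ (j\in J),\quad \mathbf x\in\Omega,\quad \mathbf y\in[\underline{\mathbf y},\overline{\mathbf y}],
$$
where $\Omega$ consists of the points of a box that meet given integrality conditions. Göß, Burlacu, and Martin [8] relax each nonlinear constraint to several inequalities $p^l(\mathbf x)\le y_j$. The $p^l$ are separable quadratics that lie below $f_j$ and whose maximum is within $\varepsilon$ of $f_j$. No variables are added, so the size of the relaxation is governed by the number of these quadratics.

The existence theorem of [8] uses one quadratic per point of a grid, which gives $O(\varepsilon^{-n})$ of them for a Lipschitz function of $n$ variables. It comes with no lower bound. Smaller approximations are then sought by solving a sequence of mixed-integer linear programs (MIPs). For differentiable functions of one variable, Göß [7] has since given a faster method, which works from left to right and assigns one subinterval to each parabola.

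Maxima of quadratics also appear in max-plus methods for optimal control. Akian, Gaubert, and Lakhoua [1] estimate the error for quadratics centered on a grid. For smooth semiconvex functions and a fixed Hessian, Gaubert, McEneaney, and Qu [5] obtain the order $\varepsilon^{-n/2}$. For Lipschitz functions, Balázs [3, Section 5.3] builds such maxima on a cover of the domain, again of size $O(\varepsilon^{-n})$. We are not aware of a result that identifies the constant in this order, even for $n=1$.

Section 2 fixes the setting and recalls the bound of [8]. Section 3 treats one variable and Section 4 several variables. Section 5 lists what remains open.

### 1.1. Contribution

For one variable, which is the case used in the computations of [7, 8], we find the exact worst-case number of parabolas for every interval, Lipschitz constant, and accuracy (Theorem 3.1). We also characterize the minimal number for each individual function (Theorem 3.4). On a finite set of points, a greedy rule attains the minimum without solving a MIP.

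For several variables, we bound the number of paraboloids by a packing number of the domain (Theorem 4.1). This is exponentially smaller in $n$ than the bounds from grids and covers. We prove lower bounds for the Euclidean norm and the 1-norm (Theorem 4.2). We also show that the MIP model of [8] admits solutions of packing size (Theorem 4.3).

Several ideas are borrowed. Theorem 3.4 is a parabolic analogue of a result of Kaplan, Katz, Morgenstern, and Sharir [10] on covering points by disks inside a polygon, and its greedy rule follows Gavril's for chordal graphs [6]. The selection rule in Theorem 4.1 resembles the one in Vitali's covering lemma. Theorem 4.2(a) combines prescribed values on a packing, as in [12] and [2], with Warren's idea of counting sign patterns [15].

### 1.2. Notation

We write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. A *paraboloid* is a function $p(\mathbf x)=\sum_{i=1}^n(\alpha_ix_i^2+\beta_ix_i)+\gamma$ with arbitrary real coefficients. For $n=1$ we call it a *parabola*.

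The volume of the Euclidean unit ball in $\mathbb R^n$ is $\omega_n$, with $\omega_0=1$. The optimal density of a packing of equal balls in $\mathbb R^n$ is $\vartheta_n$. The *packing number* $P(\mathcal D,\rho)$ is the largest size of a subset of $\mathcal D$ whose pairwise Euclidean distances exceed $\rho$.

## 2. Parabolic Approximation – Preliminaries

Throughout, $\mathcal D=[\mathbf a,\mathbf b]\subset\mathbb R^n$ is a full-dimensional box, $f:\mathcal D\to\mathbb R$ is Lipschitz continuous, and $\varepsilon>0$. Let $K(f,\varepsilon)$ be the least number $K$ of paraboloids such that, on all of $\mathcal D$,
$$
\max_{l\in[K]}p^l\ge f-\varepsilon \tag{C1}
$$
and
$$
\max_{l\in[K]}p^l\le f. \tag{C2}
$$
An *underestimator* is a paraboloid $p$ with $p\le f$ on $\mathcal D$. It *covers* $\mathbf x$ if $p(\mathbf x)\ge f(\mathbf x)-\varepsilon$.

For $f$ that is $L$-Lipschitz in the 1-norm, [8, Theorem 2.1] gives $K=\prod_i\lceil(b_i-a_i)/\Delta\rceil$, where $\delta\in(0,\varepsilon)$ and
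$$
\Delta\le\min\Big\{\frac{n+1}{n^2}\frac{\varepsilon-\delta}{3L},\ \frac{\delta}{(\sqrt3-1)n(C+L)},\ \frac{2\delta}{nL}\Big\},\qquad C=\frac{2L\|\mathbf b-\mathbf a\|_\infty}{\Delta}.
$$
Since $C$ depends on $\Delta$, the middle condition forces $\varepsilon>L\|\mathbf b-\mathbf a\|_1$, and then a single constant function suffices. For a fair comparison we disregard that condition. The other two imply that the stated $K$ is at least
$$
\Big(\frac{7n+1}{2n+2}\Big)^nV,\qquad V:=\prod_{i=1}^n\frac{nL(b_i-a_i)}{\varepsilon}. \tag{1}
$$

We use two tools in every dimension. The first reduces the problem to finite sets.

**Lemma 2.1.** *If every finite subset of the interior of $\mathcal D$ can be covered by $K$ underestimators, then $K(f,\varepsilon)\le K$.*

*Proof.* See Appendix A.1. ∎

The second fits a paraboloid under the Lipschitz cone, as in [8], and records which lower points it covers.

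**Lemma 2.2.** *Let $f$ be $\Lambda$-Lipschitz in the Euclidean norm, $\rho=\varepsilon/\Lambda$, and $\mathbf t\in\mathcal D$. Then*
$$
q_{\mathbf t}(\mathbf x)=f(\mathbf t)-\frac\varepsilon2\Big(1+\frac{\|\mathbf x-\mathbf t\|_2^2}{\rho^2}\Big)
$$
*is an underestimator. It covers every $\mathbf x\in\mathcal D$ with $\|\mathbf x-\mathbf t\|_2\le\rho$ and $f(\mathbf x)\le f(\mathbf t)$.*

*Proof.* From $1+u^2\ge2u$ we get $q_{\mathbf t}(\mathbf x)\le f(\mathbf t)-\Lambda\|\mathbf x-\mathbf t\|_2\le f(\mathbf x)$. For the stated points, $q_{\mathbf t}(\mathbf x)\ge f(\mathbf t)-\varepsilon\ge f(\mathbf x)-\varepsilon$. ∎

## 3. Parabolic Approximation – One Variable

In this section $\mathcal D=[a,b]$, the function $f$ is $L$-Lipschitz, and $\lambda=L(b-a)/\varepsilon$. The quantity (1) equals $2\lambda$. If $\lambda\le1$, the constant $\min f$ already satisfies (C1) and (C2).

**Theorem 3.1 (Existence & Optimality).** *Let $\lambda>1/2$. Every $L$-Lipschitz function $f$ on $[a,b]$ satisfies*
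$$
K(f,\varepsilon)\le\left\lceil\frac{(2\lambda-1)^2}{8\lambda}\right\rceil,
$$
*and equality holds for some such $f$.*

For example, a 1-Lipschitz function on $[-5,5]$ with $\varepsilon=0.1$ needs at most 50 parabolas, whereas (1) gives 200. We first express $K(f,\varepsilon)$ as the size of a largest obstruction, and then bound that size.

### 3.1. Minimal Number of Parabolas

Two points are *in conflict* if no underestimator covers both. Conflicts come from the following fact. If $g$ has degree at most two and $z_1,\dots,z_4$ is strictly increasing or strictly decreasing, then
$$
g(z_1)\le0,\quad g(z_2)\ge0,\quad g(z_3)\le0,\quad g(z_4)>0\qquad\text{is impossible.} \tag{2}
$$
Indeed, the third divided difference of $g$ vanishes, and its coefficients alternate in sign.

For $x\in(a,b)$ and $s\in\mathbb R$, define
$$
\mu_x^\pm(s)=\min_{y\in\mathcal D,\ \pm(y-x)>0}\Big(\frac{f(y)-f(x)+\varepsilon}{|y-x|}+s\,|y-x|\Big). \tag{3}
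$$
The minima exist because the bracket tends to $+\infty$ as $y\to x$. By rearranging, the parabola
$$
p(y)=f(x)-\varepsilon+\beta(y-x)-s(y-x)^2 \tag{4}
$$
is an underestimator if and only if $-\mu_x^-(s)\le\beta\le\mu_x^+(s)$. If $\beta=\pm\mu_x^\pm(s)$, then $p(y)=f(y)$ at every minimizer $y$ for $\mu_x^\pm(s)$.

Each $\mu_x^\pm$ is an attained minimum of affine functions of $s$ with slopes in $(0,b-a]$. It is therefore concave, Lipschitz, and strictly increasing. Wherever it is differentiable, its derivative equals $|y-x|$ for any minimizer $y$. Moreover, $\mu_x^\pm(s)\to-\infty$ as $s\to-\infty$, and the arithmetic-geometric mean (AM-GM) inequality gives
$$
\mu_x^\pm(s)\ge2\sqrt{\varepsilon s}-L\qquad(s\ge0). \tag{5}
$$
Hence $\mu_x^++\mu_x^-$ has a unique zero $s_x$, and
$$
s_x\le L^2/(4\varepsilon). \tag{6}
$$

Let $p_x$ be the parabola (4) with $s=s_x$ and $\beta=\mu_x^+(s_x)=-\mu_x^-(s_x)$. It is the least concave underestimator through $(x,f(x)-\varepsilon)$, and it touches $f$ on both sides of $x$.

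**Lemma 3.2.** *Let $x,x'\in(a,b)$ with $s_{x'}\le s_x$. If $p_x$ does not cover $x'$, then $x$ and $x'$ are in conflict.*

*Proof.* See Appendix A.2. ∎

**Lemma 3.3.** *Let $x<x'$ be points of $(a,b)$ in conflict, and let $s\ge\max\{s_x,s_{x'}\}$. If $y$ is a minimizer for $\mu_x^+(s)$ and $y'$ is a minimizer for $\mu_{x'}^-(s)$, then $y\le y'$.*

*Proof.* See Appendix A.3. ∎

Lemma 3.2 suggests treating the points in order of decreasing $s_x$.

> **Algorithm 1.** Number of Parabolas – Greedy Selection
>
> *Input:* a finite set $X\subset(a,b)$.
>
> While $X\neq\emptyset$: choose $x\in X$ with largest $s_x$, output $p_x$, and delete from $X$ all points that $p_x$ covers.

**Theorem 3.4 (Min-Max).** *Algorithm 1 covers $X$ with the least possible number of underestimators. Moreover, $K(f,\varepsilon)$ equals the largest number of pairwise conflicting points in $(a,b)$.*

*Proof.* The algorithm stops because $p_x$ covers $x$. If $x'$ is chosen after $x$, then $s_{x'}\le s_x$ and $p_x$ does not cover $x'$. By Lemma 3.2, the chosen points are pairwise in conflict. Each needs its own underestimator, so the output is minimal.

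Let $\kappa$ be the largest number of pairwise conflicting points in $(a,b)$. It is finite, since conflicting points are more than $\varepsilon/L$ apart by Lemma 2.2. Clearly $K(f,\varepsilon)\ge\kappa$. The algorithm covers every finite $X$ with at most $\kappa$ underestimators, so Lemma 2.1 gives $K(f,\varepsilon)\le\kappa$. ∎

### 3.2. The Worst Case

For $s\ge s_x$, the admissible slopes $\beta$ in (4) form an interval of length $\mu_x^+(s)+\mu_x^-(s)$. As $s$ increases, this length grows at a rate equal to the distance between the two minimizers. By Lemma 3.3, these rates add up to at most $b-a$ over a set of conflicting points. On the other hand, (5) forces every interval to become long. Comparing the two facts bounds the number of points.

*Proof of Theorem 3.1.* After rescaling both axes, $L=\varepsilon=1$ and $b-a=\lambda$.

**Step 1: a one-sided bound.** Let $x_0<x_1<\dots<x_k$, with $k\ge1$, be pairwise conflicting points in $(a,b)$. Abbreviate $s_j=s_{x_j}$ and $\mu_j^\pm=\mu_{x_j}^\pm$, and assume $s_0\le s_j$ for all $j$. Put $R=b-x_0$. Lemma 2.2 gives $R>x_1-x_0>1$. We claim that
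$$
k\le\frac R2\Big(1-\frac1{2R}\Big)^2. \tag{7}
$$

Consider the Lipschitz function
$$
F(s)=\mu_0^+(s)+\sum_{j=1}^k\big(\mu_j^+(s)+\mu_j^-(s)\big)_+ .
$$
Let $y_j^\pm$ denote minimizers for $\mu_j^\pm(s)$. For almost every $s>s_0$,
$$
F'(s)=(y_0^+-x_0)+\sum_{j\ge1:\ s_j<s}(y_j^+-y_j^-).
$$
By Lemma 3.3, the intervals whose lengths appear here lie in $[x_0,b]$ and have disjoint interiors. Thus $F'(s)\le R$. At $s=s_0$ all positive parts vanish, and the choice $y=b$ in (3) bounds $\mu_0^+(s_0)$. Integrating, we obtain
$$
F(S)\le\frac{f(b)-f(x_0)+1}{R}+SR\qquad\text{for all }S\ge s_0. \tag{8}
$$

Now set $h=1/(2R)$ and $S=(1-h)^2$, so that $S+2/R=(1+h)^2$. Since $R>1$, we have $S>1/4\ge s_j$ for all $j$ by (6). From here on, take the minimizers at $s=S$, and put
$$
d_j=y_j^+-x_j\in(0,R],\qquad \varphi_j=\frac{f(y_j^+)-f(x_j)}{d_j}\in[-1,1].
$$
The intervals $[x_j,y_j^+]$ are disjoint by Lemma 3.3. Using the Lipschitz bound on the rest of $[x_0,b]$ gives
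$$
f(b)-f(x_0)\le R-\sum_{j=0}^kd_j(1-\varphi_j).
$$
Inserting this into (8) yields
$$
\sum_{j=0}^k\Big(\mu_j^+(S)+\frac{d_j(1-\varphi_j)}R\Big)+\sum_{j=1}^k\mu_j^-(S)\le1+2h+SR. \tag{9}
$$

Each term of the second sum is at least $2(1-h)-1=1-2h$ by (5). Since $\mu_j^+(S)=\varphi_j+1/d_j+Sd_j$, each term of the first sum satisfies
$$
\varphi_j\Big(1-\frac{d_j}R\Big)+\frac1{d_j}+\Big(S+\frac1R\Big)d_j\ \ge\ -1+\frac1{d_j}+(1+h)^2d_j\ \ge\ 1+2h .
$$
The left-hand side of (9) is therefore at least $(k+1)(1+2h)+k(1-2h)=2k+1+2h$. Hence $2k\le SR$, which is (7).

**Step 2: the upper bound.** By Theorem 3.4, there are $K=K(f,\varepsilon)$ pairwise conflicting points in $(a,b)$. Let $x_0$ be one with smallest $s_x$. Suppose $k^+$ of them lie to its right and $k^-$ to its left. Then
$$
k^+<\frac{b-x_0}2\Big(1-\frac1{2\lambda}\Big)^2.
$$
This is trivial if $k^+=0$. Otherwise it follows from (7) and $1<b-x_0<\lambda$. By reflection, the same holds for $k^-$ with $x_0-a$ in place of $b-x_0$. Adding the two inequalities gives
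$$
K-1<\frac\lambda2\Big(1-\frac1{2\lambda}\Big)^2=\frac{(2\lambda-1)^2}{8\lambda},
$$
which is the asserted bound.

**Step 3: an extremal function.** Let $k=\lceil(2\lambda-1)^2/(8\lambda)\rceil$. We may assume $k\ge2$. The number $\tau=(\sqrt k+\sqrt{k-1})^2$ satisfies
$$
\tau+\frac1\tau=4k-2<2\lambda+\frac1{2\lambda}.
$$
Since $t+1/t$ increases on $[1,\infty)$, we have $A:=2\lambda/\tau>1$. Put $\sigma=1/\tau$, so that $1+\sigma=2\sqrt{k/\tau}$ and $1-\sigma=2\sqrt{(k-1)/\tau}$.

Let $g$ start at $g(a)=A$. It alternately falls to $0$ with slope $-(1+\sigma)$ and rises to $A$ with slope $1-\sigma$, with $k$ descents and $k-1$ ascents. The total length is
$$
A\Big(\frac k{1+\sigma}+\frac{k-1}{1-\sigma}\Big)=\frac{A\tau}2=\lambda .
$$
Thus $f(x)=\sigma x+g(x)$ is defined on $[a,b]$ and has slopes $\pm1$.

For an underestimator $p$, the parabola $p(x)-\sigma x$ is nonpositive at all zeros of $g$. It is positive at each peak of $g$ that $p$ covers, because $A>1$. Each of the $k$ peaks is followed by a zero, so (2) shows that $p$ covers at most one peak. Hence $K(f,1)\ge k$. ∎

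## 4. Parabolic Approximation – Several Variables

A function that is $L$-Lipschitz in the 1-norm is $\sqrt nL$-Lipschitz in the Euclidean norm. Our upper bound needs only the latter, weaker property.

### 4.1. Existence & Lower Bounds

**Theorem 4.1 (Existence).** *Let $f$ be $\Lambda$-Lipschitz in the Euclidean norm and $\rho=\varepsilon/\Lambda$. Then*
$$
K(f,\varepsilon)\le P(\mathcal D,\rho)\le\min\Big\{\prod_{i=1}^n\Big\lceil\frac{\sqrt n(b_i-a_i)}\rho\Big\rceil,\ \frac{2^n\vartheta_n}{\omega_n}\prod_{i=1}^n\Big(\frac{b_i-a_i}\rho+1\Big)\Big\}.
$$
*In particular, this holds with $\rho=\varepsilon/(\sqrt nL)$ if $f$ is $L$-Lipschitz in the 1-norm.*

*Proof.* Let $X\subset\mathcal D$ be finite. Choose $\mathbf t\in X$ with largest $f(\mathbf t)$, output $q_{\mathbf t}$, and delete all points within distance $\rho$ of $\mathbf t$. Repeat until $X$ is empty. By Lemma 2.2, each deleted point is covered. The chosen points have pairwise distances greater than $\rho$, so there are at most $P(\mathcal D,\rho)$ of them. Lemma 2.1 gives the first inequality.

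A cube of side $\rho/\sqrt n$ contains at most one point of a packing, which gives the first product. For the second, the balls of radius $\rho/2$ around the points are disjoint and lie in a box with sides $b_i-a_i+\rho$. Tiling space with this box yields a ball packing, whose density is at most $\vartheta_n$. ∎

**Theorem 4.2 (Lower Bounds).** *Let the box $\mathcal D$ and $\varepsilon,\Lambda,L>0$ be arbitrary.*

*(a) Some $f$ that is $\Lambda$-Lipschitz in the Euclidean norm satisfies*
$$
K(f,\varepsilon)\ge\frac{P(\mathcal D,\varepsilon/\Lambda)}{21\,n^2\log_2(2n)} .
$$

*(b) With $\rho=\varepsilon/(\sqrt nL)$, some $f$ that is $L$-Lipschitz in the 1-norm satisfies*
$$
K(f,\varepsilon)\ge\frac1{2\omega_{n-1}}\prod_{i=1}^n\frac{(b_i-a_i-2\varepsilon/L)_+}{\rho}.
$$

*Proof.* See Appendices A.4 and A.5. ∎

### 4.2. Comparison of the Bounds

For the Euclidean norm, the two theorems determine the worst case up to a polynomial factor in $n$, on every box and at every accuracy.

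The gain comes from taking the highest point first. If the centers form a fixed cover of radius $r$, the Lipschitz estimate for $q_{\mathbf t}$ gives the error $\frac\varepsilon2(1+r/\rho)^2$. Optimizing the curvature reduces this only to $2\Lambda r$. That argument therefore needs $r\le\rho/2$, and hence at least $2^n\operatorname{vol}(\mathcal D)/(\omega_n\rho^n)$ centers. As $\varepsilon\to0$, Theorem 4.1 multiplies this number by $\vartheta_n$. Kabatiansky and Levenshtein [9] proved that $\vartheta_n\le2^{-(0.599+o(1))n}$.

For the 1-norm, Table 1 lists the coefficient of $V$ from (1) in the limit $\varepsilon\to0$. It uses the known densities $\vartheta_2=\pi/\sqrt{12}$ and $\vartheta_3=\pi/\sqrt{18}$, the bound of [9], and $\sqrt n\,\omega_n^{1/n}\to\sqrt{2\pi e}$.

| $n$ | bound (1) from [8] | new upper bound | new lower bound |
|---|---|---|---|
| 1 | $2$ | $1/2$ | $1/2$ |
| 2 | $6.25$ | $0.578$ | $0.125$ |
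| 3 | $20.79\ldots$ | $0.273$ | $0.030$ |
| large | $(3.5-o(1))^n$ | $0.320^n$ | $0.241^n$ |

*Table 1. Worst-case number of paraboloids for the 1-norm, divided by $V$.*

The ratio of the bounds in Theorems 4.1 and 4.2(b) tends to $O(\sqrt n)\,2^n\vartheta_n$ as $\varepsilon\to0$. Recent improvements of [9], namely OpenAI's exponent $0.6044$ (reported in [14]) and its strengthening by Zubrilina [16], reduce this ratio directly. Conversely, a lower bound with a base above $1/\sqrt{2\pi e}$ would imply that $2^n\vartheta_n$ grows exponentially. Known constructions, such as Klartag's [11], give only polynomial growth.

### 4.3. MIP Model

The existence theorem of [8] is phrased for a MIP model, and the packing bound carries over to it. A Euclidean Lipschitz constant $\Lambda$ is also a Lipschitz constant for the 1-norm, so we may set up the model with $\Lambda$.

The model has parameters $0<\nu\varepsilon<\delta<\varepsilon$ and $C\ge\Lambda$, as well as big-M constants $M_1,M_2$. It uses two uniform grids $\mathcal G_\varepsilon$ and $\mathcal G$ of $\mathcal D$, whose respective widths satisfy
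$$
\sum_i\Delta t_i\le\frac{n+1}n\frac{\varepsilon-\delta}{3\Lambda},\qquad \Delta d_i\le\frac{2\nu\varepsilon}{(\sqrt3-1)n(C+\Lambda)} .
$$
A solution with objective value zero amounts to paraboloids $p^l$ and binary variables $z_{\mathbf t}^l$ with the following properties, for all $l\in[K]$, $\mathbf t\in\mathcal G_\varepsilon$, and $i\in[n]$:

1. $\sum_lz^l_{\mathbf t}\ge1$ and $p^l(\mathbf t)\ge f(\mathbf t)-\delta-M_1(1-z_{\mathbf t}^l)$.
2. $|\partial_ip^l(\mathbf t')|\le2\Lambda+M_2(1-z_{\mathbf t}^l)$ at every diagonal neighbor $\mathbf t'\in\mathcal G_\varepsilon$ of $\mathbf t$.
3. $p^l-f+\nu\varepsilon$ is nonpositive on $\mathcal G$ and has nonpositive integral over each cell of $\mathcal G$.
4. $|\partial_ip^l|\le C$ at $\mathbf a$ and at $\mathbf b$.

Every such solution satisfies (C1) and (C2) by [8, Theorems 2.5 and 2.6].

**Theorem 4.3 (Existence for the MIP).** *Let $f$ be $\Lambda$-Lipschitz in the Euclidean norm. Put $r=(\delta-\nu\varepsilon)/\Lambda$ and $H=\|\mathbf b-\mathbf a\|_2$. Assume*
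$$
C\ge\Lambda\max\{1,H/r\},\qquad M_1\ge2CH,\qquad M_2\ge C,\qquad \Delta t_i\le r\ \ (i\in[n]).
$$
*Then the model has a solution with objective value zero for every $K\ge P(\mathcal D,r)$.*

These assumptions can always be met by choosing first $\delta$ and $\nu$, then $C$, and then the grids. The radius $r$ can be taken arbitrarily close to $\varepsilon/\Lambda$.

*Proof.* Run the procedure from Theorem 4.1 on $X=\mathcal G_\varepsilon$, for the function $f-\nu\varepsilon$ and the accuracy $\delta-\nu\varepsilon$. Let $p^l$, with center $\mathbf t^l$, be the output of round $l$. Set $z_{\mathbf t}^l=1$ exactly if $\mathbf t$ is deleted in that round. Repeat paraboloids to reach the number $K$.

Lemma 2.2 gives property 3, and property 1 where $z^l_{\mathbf t}=1$. For the remaining pairs,
$$
f(\mathbf t)-\delta-p^l(\mathbf t)\le\Lambda H+\Lambda H^2/(2r)\le M_1 .
$$
Next, $|\partial_ip^l(\mathbf x)|=\Lambda|x_i-t_i^l|/r\le C$ on $\mathcal D$. This gives property 4, and property 2 where $z_{\mathbf t}^l=0$. If $z_{\mathbf t}^l=1$, then $|t_i'-t_i^l|\le\Delta t_i+r\le2r$, which completes property 2. ∎

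## 5. Conclusion & Future Work

For one variable, the worst-case size of a parabolic approximation is now known exactly, and the minimal size for each function has a certificate in the form of conflicting points. For several variables and the Euclidean norm, the worst case is a packing number up to a factor $O(n^2\log n)$.

For the 1-norm and $n\ge2$, our bounds do not match. It is open whether the base $1/\sqrt{2\pi e}$ of the lower bound is the correct one. We have also not tested Algorithm 1 numerically, and a comparison with the method of [7] would be a natural next step.

## Appendix A. Remaining Proofs

### A.1. Proof of Lemma 2.1

Choose finite sets $X_1\subset X_2\subset\cdots$ of interior points whose union $X$ is dense in $\mathcal D$. Let $p^{1,N},\dots,p^{K,N}$ be underestimators that cover $X_N$. Pass to a subsequence along which each index $l$ is of one of two kinds:

- The coefficients of $p^{l,N}$ converge. The limit $p^l$ is then an underestimator.
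- The norms of the coefficient vectors tend to infinity, and the normalized paraboloids converge to some $\bar p^l\ne0$.

In the second case $\bar p^l\le0$ on $\mathcal D$, because $f$ is bounded. Hence $p^{l,N}(\mathbf x)\to-\infty$ at each $\mathbf x\in\mathcal D$ with $\bar p^l(\mathbf x)\neq0$.

Let $Z$ be the union of the zero sets of the $\bar p^l$. It is closed and nowhere dense, so $X\setminus Z$ is dense in $\mathcal D$. For all large $N$, a given point of $X\setminus Z$ is covered by a paraboloid of the first kind. It is therefore covered by one of the limits $p^l$. The set that these limits cover is closed, so it equals $\mathcal D$. ∎

### A.2. Proof of Lemma 3.2

Let $p_x$ touch $f$ at points $y^-<x<y^+$. The difference $p_{x'}-p_x$ has leading coefficient $s_x-s_{x'}\ge0$ and is nonpositive at $y^\pm$. By convexity, it is nonpositive on $[y^-,y^+]$. It is positive at $x'$, since $p_x$ does not cover $x'$. Thus $x'\notin[y^-,y^+]$, and by symmetry we may assume $x'>y^+$.

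Suppose an underestimator $p$ covers both $x$ and $x'$. Then $g=p-p_x$ satisfies $g(y^-)\le0$, $g(x)\ge0$, $g(y^+)\le0$, and $g(x')>0$. This contradicts (2). ∎

### A.3. Proof of Lemma 3.3

Let $p$ be the parabola (4) at $x$ with $\beta=\mu_x^+(s)$. Let $\tilde p$ be the one at $x'$ with $\beta=-\mu_{x'}^-(s)$ and the same $s$. Both are underestimators, because $s\ge\max\{s_x,s_{x'}\}$. They satisfy $p(y)=f(y)$ and $\tilde p(y')=f(y')$.

The difference $g=\tilde p-p$ is affine. The conflict gives $g(x)<0<g(x')$, so $g$ is strictly increasing. Since $g(y)\le0\le g(y')$, we conclude that $y\le y'$. ∎

### A.4. Proof of Theorem 4.2(a)

After rescaling, $\Lambda=\varepsilon=1$. Let $T\subset\mathcal D$ consist of $P=P(\mathcal D,1)$ points with pairwise distances greater than 1.

**Walls.** Put $W_i=u_i+4n\mathbb Z$, with $u_i$ uniformly distributed in $[0,4n)$. For a fixed $\mathbf t$, the probability that $\operatorname{dist}(t_i,W_i)\le1$ for some $i$ is at most $n\cdot2/(4n)=1/2$. We can therefore fix the $u_i$ so that
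$$
T'=\{\mathbf t\in T:\operatorname{dist}(t_i,W_i)>1\text{ for all }i\}
$$
has at least $P/2$ elements. Let $W=\{\mathbf x\in\mathcal D:x_i\in W_i\text{ for some }i\}$.

For a coordinate $i$, write $W_i\cap[a_i,b_i]=\{w_1<\dots<w_m\}$. Its *classes* are the intervals $(w_j,w_{j+1})$ and the set $[a_i,w_1)\cup(w_m,b_i]$. If $m=0$, the only class is $[a_i,b_i]$. A *cell* is a product of classes. Each class consists of at most two intervals of length at most $4n$. Subdividing into cubes of side $1/\sqrt n$ shows that a cell contains at most
$$
(2\lceil4n^{3/2}\rceil)^n\le N_0:=(10n^{3/2})^n
$$
points of $T$.

**Localization.** We claim that if a paraboloid $p$ is nonpositive on $W$, then $\{\mathbf x\in\mathcal D:p(\mathbf x)>0\}$ lies in one cell. Write $p(\mathbf x)=\sum_ip_i(x_i)$, and consider a coordinate $i$ with $m\ge1$. If $p(\mathbf x)>0$, replacing $x_i$ by any $w_j$ gives a point of $W$. Hence $p_i(x_i)>\eta:=\max_jp_i(w_j)$.

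If $p_i$ is convex, this forces $x_i\notin[w_1,w_m]$. If $p_i$ is concave, then $\{p_i>\eta\}$ is an interval that contains no $w_j$. In both cases $p$ determines the class of $x_i$, which proves the claim.

**Counting.** The positivity sets of a $d$-dimensional vector space of functions have VC-dimension at most $d$ [4]. They therefore cut out at most $(N+1)^d$ subsets of any $N$ points [13]. We call these subsets *traces*. For paraboloids, $d=2n+1$.

The empty set is a trace, so at most $(N+1)^{dk}$ subsets are unions of at most $k$ traces. There are $2^N$ subsets in total. Thus, if a cell contains $N\ge1$ points of $T'$, some subset of them is not a union of fewer than $N/(d\log_2(N_0+1))$ traces. Choose such a subset in each of these cells, and let $B$ be their union.

Define the 1-Lipschitz function
$$
f(\mathbf x)=\min\big\{2,\ \operatorname{dist}\big(\mathbf x,\,W\cup(T'\setminus B)\big)\big\}.
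$$
It exceeds 1 on $B$ and vanishes on $W\cup(T'\setminus B)$. Take any paraboloids that satisfy (C1) and (C2). Their positivity sets together meet $T'$ exactly in $B$, and each of them meets at most one cell. Summing over the cells gives
$$
K(f,1)\ge\frac{P}{2(2n+1)\log_2(N_0+1)}\ge\frac P{21\,n^2\log_2(2n)} .
$$
The last step uses $2(2n+1)\le6n$ and $N_0+1\le(11n^{3/2})^n\le(2n)^{3.5n}$. ∎

### A.5. Proof of Theorem 4.2(b)

After rescaling, $L=1$. We may assume $b_i-a_i>2\varepsilon$ for all $i$. Fix $A$ with $\varepsilon<A<\min_i(b_i-a_i)/2$. For $u\in[0,2A)$, define
$$
f(\mathbf x)=\min\Big\{\operatorname{dist}\Big(\sum_ix_i,\ u+2A\mathbb Z\Big),\ \min_i(x_i-a_i),\ \min_i(b_i-x_i)\Big\}.
$$
This function is 1-Lipschitz in the 1-norm.

Call the hyperplanes $\sum_ix_i\in u+A+2A\mathbb Z$ *ridges*. Inside $\mathcal D'=\prod_i[a_i+A,b_i-A]$, we have $f=A$ on the ridges. Consecutive ridges are $2A/\sqrt n$ apart. By averaging over $u$, we can fix $u$ so that their total $(n-1)$-volume within $\mathcal D'$ is at least $\sqrt n\operatorname{vol}(\mathcal D')/(2A)$.

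Let an underestimator $p$ cover a ridge point of $\mathcal D'$. Then $p$ is positive there and nonpositive on $\partial\mathcal D$, so it is strictly concave in every coordinate. Hence $E=\{p>0\}$ is an open axis-parallel ellipsoid, with semi-axes $\mathbf r=(r_1,\dots,r_n)$. It is connected and misses $\partial\mathcal D$, so it lies in $\mathcal D$.

The values of $\sum_ix_i$ on $E$ form an open interval of length $2\|\mathbf r\|_2$. This interval avoids $u+2A\mathbb Z$, since $p\le f$. Therefore $\|\mathbf r\|_2\le A$, and $E$ meets at most one ridge. The largest section of $E$ parallel to the ridges is the central one. By the AM-GM inequality, its volume is
$$
\omega_{n-1}\frac{\sqrt n}{\|\mathbf r\|_2}\prod_ir_i\ \le\ \omega_{n-1}\Big(\frac{\|\mathbf r\|_2}{\sqrt n}\Big)^{n-1}\le\ \omega_{n-1}\Big(\frac A{\sqrt n}\Big)^{n-1}.
$$

Every ridge point of $\mathcal D'$ that $p$ covers lies in $E$. Comparing volumes gives
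$$
K(f,\varepsilon)\ge\frac{\operatorname{vol}(\mathcal D')}{2\omega_{n-1}(A/\sqrt n)^n}.
$$
By Theorem 4.1, the integer $K(f,\varepsilon)$ attains a maximum over all functions that are 1-Lipschitz in the 1-norm. Letting $A\downarrow\varepsilon$ shows that this maximum satisfies the stated bound. ∎
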